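# Strongly Consistent Causal Inference from Ergodic Gaussian Time Series Needs a Rate at Exactly Two Frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Biswas and Mukherjee showed that the PC algorithm and its Time-Aware extension are consistent in probability for faithful stationary Gaussian time series that mix fast enough. We ask how much control of the dependence is really needed. We consider faithful ergodic Gaussian series of fixed dimension, and prescribe an arbitrarily slow rate for the variance of their Fourier averages on a set $F\subseteq[0,\pi]$ of frequencies. We show that an estimator of the causal graph that is almost surely eventually correct on this class exists if and only if $F$ contains both $0$ and $\pi$, whether or not the mean is known. In that case the PC algorithm with a data-driven threshold succeeds. Otherwise, every estimator that is consistent in probability reports false edges infinitely often, with probability one, on some centered Gaussian linear process. The two frequencies are special because Brownian motion hits points on the line but not in the plane. The same criterion holds for the Time-Aware PC algorithm. Without joint Gaussianity, we show that the pairwise mixing assumptions of Biswas and Mukherjee admit no consistent estimator.

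## 1 Introduction

The PC algorithm [1] learns the Markov equivalence class of a directed acyclic graph (DAG) from conditional independence tests. The class is represented by a completed partially directed acyclic graph (CPDAG). For independent Gaussian samples, the consistency of the algorithm is well understood [2].

Biswas and Mukherjee [3] treat dependent samples. They prove consistency in probability of PC, and of the Time-Aware PC algorithm of [4], assuming among other things that every pair of coordinates has summable $\rho$-mixing coefficients. They also give a version for strong mixing. More recently, Zhai, Zhong and Wu [5] have developed tests of high-dimensional Gaussian graphical models under long memory, for linear processes whose coefficients decay like $l^{-\beta}$ with $\beta>3/4$.

Sample partial correlations converge for every ergodic Gaussian series, so the difficulty lies in the rejection threshold. The proof in [3] sets it to half the smallest nonzero population dependence, which is unknown. A known rate of convergence lets one use a vanishing threshold instead. The question is which rates have to be known.

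For general ergodic processes, many problems have no consistent solution. Examples are density estimation [6], discrimination between processes [7] and testing independence [8]. The two usual notions of consistency can also differ. For independent samples, a test that is consistent in probability can be converted into one that is consistent almost surely [9]. Yao [10] recently constructed two families of ergodic binary processes for which this fails, disproving a conjecture of Ryabko. These constructions are not Gaussian, so they do not decide what is possible in the Gaussian regime of [3].

In this paper we give an exact answer for that regime (Theorem 2.1). Almost sure consistency needs a rate for the sample mean $n^{-1}\sum_t X_t$ and for the alternating mean $n^{-1}\sum_t(-1)^tX_t$. Any rate will do, however slow, and nothing beyond ergodicity is needed at other frequencies. If either rate is missing, no estimator is almost surely consistent, even when the mean is known and the parametric rate holds at every other frequency. In particular, the separation found in [10] already occurs in a classical problem: testing zero correlation in a centered ergodic bivariate Gaussian series.

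Our lower bound shares with [10] the use of independent slow components that let a null process imitate alternatives infinitely often. Here the imitations are returns of a Brownian motion to the origin, and the variances of the components must be adapted to the estimator. Our upper bound uses Gaposhkin's comparison of dyadic averages with the random spectral measure [11]. The next section gives the framework and the main theorem.

## 2 Causal Structure Learning from Ergodic Gaussian Series

### 2.1 Conditions on the Time Series

Fix $p\ge2$. Let $(X_t)$ be a stationary $\mathbb R^p$-valued series, put $Y_t=X_t-\mathbb EX_t$, and let $\mu_i$ be the spectral measure of the $i$-th coordinate on $\mathbb R/2\pi\mathbb Z$. Define
$$D_n(\omega)=\frac1n\sum_{t=1}^nY_te^{-\mathrm it\omega}.$$
Fix a set $F\subseteq[0,\pi]$ and a known sequence $b_n\to0$ with $1/n\le b_n\le1$. We use the following conditions.

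- **(C.1)** $(X_t)$ is a stationary Gaussian process, $\Sigma=\operatorname{Cov}(X_1)$ is nonsingular, and the law of $X_1$ is faithful to a DAG $G$. That is, its conditional independences are exactly the d-separations of $G$.
- **(C.2)** No $\mu_i$ has an atom.
- **(C.3)** $\mathbb E\|D_n(\omega)\|^2=O(b_n)$ for each $\omega\in F$. The constant may depend on $\omega$ and on the process.

For Gaussian processes, (C.2) is the classical criterion for ergodicity [12]. Let $\mathcal G(F)$ be the class of processes satisfying (C.1)–(C.3), and let $\mathcal G_0(F)$ be its subclass with mean zero.

Summable $\rho$-mixing coefficients give summable autocovariances. They therefore imply (C.2) and (C.3) with $F=[0,\pi]$ and $b_n=1/n$. Taking $b_n=1/\log(en)$ covers every polynomial decay of the autocovariances.

### 2.2 Estimation of the CPDAG

An *estimator* is a sequence of measurable graph-valued functions $\hat G_n(X_1,\dots,X_n)$. It is *weakly consistent* on a class if $P(\hat G_n=G_{CPDAG})\to1$ for every process in the class. It is *strongly consistent* if, for every process in the class, almost surely $\hat G_n=G_{CPDAG}$ for all large $n$.

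**Theorem 2.1.** *For every $p$, $F$ and $(b_n)$ as above, consistent estimators exist exactly in the following cases.*

| Class | Weakly consistent | Strongly consistent |
|---|---|---|
| $\mathcal G_0(F)$: mean zero | always | if and only if $\{0,\pi\}\subseteq F$ |
| $\mathcal G(F)$: mean unknown | if and only if $0\in F$ | if and only if $\{0,\pi\}\subseteq F$ |

*Whenever one exists, the PC algorithm with a data-driven threshold is one.*

The last column is the main result. The statements on weak consistency are much easier and are included for comparison. Section 3 proves existence and Section 4 proves nonexistence.

We use one property of the PC algorithm: under faithfulness, it returns $G_{CPDAG}$ whenever all its conditional independence queries are answered correctly [1, 13].

## 3 Consistency of the PC Algorithm

### 3.1 The Test for Conditional Dependence

Given $n$ observations, use the first $N=2^k$, where $k=\lfloor\log_2n\rfloor$. Let $\bar X_N$ and $\hat\Sigma_N$ be their sample mean and covariance. Let $\hat z_k(i,j\mid S)$ be the Fisher transform of the sample partial correlation of coordinates $i,j$ given $S$. Put
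$$M_k=\sup_\omega\Big\|\frac1N\sum_{t=1}^N(X_t-\bar X_N)e^{-\mathrm it\omega}\Big\|,\qquad M_k^0=\sup_\omega\|D_N(\omega)\|,\qquad \psi(x)=\frac1{\log(e+1/x)}.$$
We reject conditional independence when
$$|\hat z_k(i,j\mid S)|>\gamma_k:=\psi(M_k+b_N).\tag{1}$$
When the mean is known, the threshold $\gamma_k^0=\psi(M_k^0)$ is also available. The output is arbitrary if $\hat\Sigma_N$ is singular.

The function $\psi$ is increasing. It satisfies $\psi(cx^a)=O(\psi(x))$ for fixed $c,a>0$, and $x^{1/4}=o(\psi(x))$ as $x\downarrow0$.

The remaining notation and Lemmas 3.2–3.4 concern a stationary Gaussian process with nonsingular $\Sigma$ that satisfies (C.2). Faithfulness is not used. Constants $C$ may depend on $p$ and $\Sigma$.

Write $I_k(\omega)=[\omega-2^{-k},\omega+2^{-k}]$ and
$$\lambda_k=\max_i\max_\omega\mu_i(I_k(\omega)).$$
By (C.2) the maximum is attained and $0<\lambda_k\downarrow0$. By symmetry it is attained with $\omega\in[0,\pi]$.

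The kernel $K_N(x)=N^{-1}\sum_{t=1}^Ne^{\mathrm itx}$ satisfies, for $|x|\le\pi$,
$$|K_N(x)|\le\min\Big(1,\frac{\pi}{N|x|}\Big),\qquad|K_N(x)-1|\le N|x|,\qquad|K_N(x)|\ge\tfrac12\ \text{ if }|x|\le\tfrac2N.\tag{2}$$
Cutting the circle into arcs of length at most $2/N$, we obtain for every $i$ and $\omega$
$$\tfrac14\,\mu_i\big([\omega-\tfrac2N,\omega+\tfrac2N]\big)\le\mathbb E|D_{N,i}(\omega)|^2=\int|K_N(x-\omega)|^2\mu_i(dx)\le C\lambda_k.\tag{3}$$

### 3.2 The Estimation Error

**Lemma 3.1.** *Let $(Y_t)$ be strictly stationary. Let $U_k=u_k(Y_1,\dots,Y_{2^k})\ge0$, where $u_{k+1}(y,y')\le\frac12(u_k(y)+u_k(y'))$ for all blocks $y,y'$ of length $2^k$. If $\mathbb EU_k=O(a_k)$ with $0<a_k\to0$, then $U_k=O(a_k^{1/2})$ almost surely.*

*Proof.* Applying $u_k$ to consecutive blocks gives a stationary sequence. For $l\ge k$, $U_l$ is at most the average of its first $2^{l-k}$ terms. The maximal ergodic inequality therefore gives
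$$P\Big(\sup_{l\ge k}U_l>x\Big)\le\mathbb EU_k/x.$$
Let $k_m$ be the first $k$ with $a_k\le2^{-m}$. By the Borel–Cantelli lemma, almost surely $\sup_{l\ge k_m}U_l\le2^{-m/2}$ for all large $m$. If $2^{-m-1}<a_l\le2^{-m}$, then $l\ge k_m$. Hence $U_l\le(2a_l)^{1/2}$ for all large $l$. ∎

**Lemma 3.2.** *Almost surely, $\|\hat\Sigma_N-\Sigma\|=O(\lambda_k^{1/4})$, $M_k^0\to0$ and $M_k\to0$.*

*Proof.* The series $H_t=Y_{ti}\pm Y_{tj}$ has a spectral measure $\nu\le2(\mu_i+\mu_j)$. By Gaussianity and (3),
$$\operatorname{Var}\Big(\frac1N\sum_{t=1}^NH_t^2\Big)=2\iint|K_N(x-y)|^2\nu(dx)\nu(dy)\le C\lambda_k.$$
By polarization, $\|N^{-1}\sum_tY_tY_t^\top-\Sigma\|$ has expectation $O(\lambda_k^{1/2})$. By (3), so does $\|D_N(0)\|$. Lemma 3.1 applies to both, which gives the first claim.

Let $D=D_{N,i}$. Since $D^2$ is a trigonometric polynomial with fewer than $2N$ terms,
$$\sup_\omega|D(\omega)|^4\le2N\int|D(\omega)|^4\frac{d\omega}{2\pi}.$$
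Lemma A.1(i) and (3) give $\mathbb E|D(\omega)|^4\le C\lambda_k\mathbb E|D(\omega)|^2$. Also $\int\mathbb E|D(\omega)|^2d\omega/2\pi=\Sigma_{ii}/N$. Thus $\mathbb E(M_k^0)^4\le C\lambda_k$, and Lemma 3.1 gives $M_k^0\to0$. Finally, $|M_k-M_k^0|\le\|D_N(0)\|\le M_k^0$. ∎

### 3.3 The Threshold Dominates the Error

We must exclude that $M_k^0$ is accidentally tiny while $\lambda_k$ is not. A union bound over $k$ is insufficient, because $\lambda_k$ can stay almost constant over arbitrarily many scales. The next bound does not depend on the number of scales.

**Lemma 3.3.** *Fix $i$, $\omega$ and an integer $m\ge1$. Let $\mathcal K$ be a finite set of indices $k$ for which $I_k(\omega)\subset(0,\pi)$ and $2^{-m-1}\le\mu_i(I_k(\omega))\le2^{-m}$. Then*
$$P\Big(\min_{k\in\mathcal K}|D_{2^k,i}(\omega)|\le e^{-m^2}\Big)\le\frac C{m^2}.$$

*Proof.* We may assume that $m$ is large. Write $Y_{ti}=\int e^{\mathrm itx}\zeta(dx)$, where $\zeta$ is the Gaussian random spectral measure. For $A,B\subset(0,\pi)$,
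$$\mathbb E\,\zeta(A)\overline{\zeta(B)}=\mu_i(A\cap B),\qquad\mathbb E\,\zeta(A)\zeta(B)=\mu_i(A\cap(-B))=0.$$
The arcs $I_k(\omega)$ are nested. Hence $(\zeta(I_k(\omega)))_{k\in\mathcal K}$ has the law of a planar Brownian motion $\beta$, normalized by $\mathbb E|\beta_t|^2=t$, sampled at times in $[2^{-m-1},2^{-m}]$.

Put $e_k=D_{2^k,i}(\omega)-\zeta(I_k(\omega))$ and $s_k^2=\mathbb E|e_k|^2$. By (2), for $|y|\le\pi$,
$$\sum_k\big|K_{2^k}(y)-\mathbf 1\{2^k|y|\le1\}\big|^2\le\sum_{2^k|y|\le1}4^ky^2+\sum_{2^k|y|>1}\frac{\pi^2}{4^ky^2}\le15.$$
Integrating with $y=x-\omega$ gives $\sum_ks_k^2\le15\Sigma_{ii}$.

Let $\varepsilon=e^{-m^2}$. At most $C\varepsilon^{-1/2}$ indices have $s_k>\varepsilon^{1/4}$. For each $k\in\mathcal K$, (3) and Lemma A.1(i) give $P(|D_{2^k,i}(\omega)|\le\varepsilon)\le C2^{m/2}\varepsilon$. These indices therefore contribute at most $C2^{m/2}\varepsilon^{1/2}$.

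Over the remaining indices, $\sum\mathbb E|e_k|^4\le3\sum s_k^4\le C\varepsilon^{1/2}$. Outside an event of probability $C\varepsilon^{1/4}$, they all satisfy $|e_k|\le\varepsilon^{1/16}$. In that case $|D_{2^k,i}(\omega)|\le\varepsilon$ implies $|\zeta(I_k(\omega))|\le2\varepsilon^{1/16}$. By scaling and Lemma A.1(ii), the probability that this happens for some $k\in\mathcal K$ is at most
$$P\Big(\inf_{1/2\le t\le1}|\beta_t|\le2^{1+m/2}e^{-m^2/16}\Big)\le\frac C{m^2}.$$
Adding the three bounds proves the lemma. ∎

**Lemma 3.4.**

1. *$\lambda_k^{1/4}/\gamma_k^0\to0$ in probability.*
2. *If (C.3) holds and $0\in F$, then $\lambda_k^{1/4}/\gamma_k\to0$ in probability.*
3. *If (C.3) holds and $\{0,\pi\}\subseteq F$, then $\lambda_k^{1/4}/\gamma_k\to0$ almost surely.*

*Proof.* Take $(i,\omega)$ attaining $\lambda_k$. By (3) and Lemma A.1(i), $P(M_k^0\le\lambda_k)\le4\lambda_k^{1/2}$. Since $\lambda_k^{1/4}=o(\psi(\lambda_k))$, part 1 follows.

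If $0\in F$, Lemma 3.1 gives $\|D_N(0)\|=O(b_N^{1/4})$ almost surely. Then $M_k^0\le M_k+\|D_N(0)\|=O((M_k+b_N)^{1/4})$, so
$$\gamma_k^0=O(\gamma_k)\quad\text{almost surely}.\tag{4}$$
This proves part 2.

For part 3, consider the finite sets $L_m=\{k:2^{-m-1}<\lambda_k\le2^{-m}\}$. For each nonempty $L_m$, choose $i$ and $\omega\in[0,\pi]$ attaining $\lambda_k$ at the largest $k\in L_m$. By nesting,
$$2^{-m-1}<\mu_i(I_k(\omega))\le2^{-m}\qquad\text{for every }k\in L_m.$$
We split the indices $k\in L_m$ into two kinds.

Suppose first that $I_k(\omega)$ contains a point $\omega_0\in\{0,\pi\}$. Then it lies within $2/N$ of $\omega_0$, and (3) gives $\lambda_k\le8\,\mathbb E\|D_N(\omega_0)\|^2=O(b_N)$. Along such indices, $\lambda_k^{1/4}=o(\psi(b_N))=o(\gamma_k)$.

Otherwise $I_k(\omega)\subset(0,\pi)$. By Lemma 3.3 and the Borel–Cantelli lemma, almost surely $M_k^0>e^{-m^2}$ for all large $m$ and all such $k\in L_m$. Then $\gamma_k^0\ge1/(m^2+1)$, while $\lambda_k^{1/4}\le2^{-m/4}$. Together with (4), this completes the proof. ∎

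**Theorem 3.1.** *The PC algorithm with the test (1) is strongly consistent on $\mathcal G(\{0,\pi\})$ and weakly consistent on $\mathcal G(\{0\})$. With $\gamma_k^0$ in place of $\gamma_k$, it is weakly consistent on $\mathcal G_0(\emptyset)$.*

*Proof.* Each $\hat z_k(i,j\mid S)$ is a smooth function of $\hat\Sigma_N$ near $\Sigma$. By Lemma 3.2, it differs from its population value by $O(\lambda_k^{1/4})$ almost surely, and both thresholds tend to zero. Every nonzero partial correlation is therefore eventually detected.

By Lemma 3.4, the statistic for each zero partial correlation stays below the threshold. This holds eventually almost surely in the first case, and with probability tending to one in the other two. There are finitely many triples $(i,j,S)$, so the theorem follows. ∎

## 4 Lower Bounds for Gaussian Linear Processes

Fix $\omega_0\in\{0,\pi\}$, a positive definite $p\times p$ matrix $\Sigma$, and an integer $\tau\ge1$. Theorem 2.1 needs only $\tau=1$. General $\tau$ is used in Section 5.

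Let $\mathcal L(\omega_0)$ be the class of centered stationary Gaussian processes having a spectral density matrix that is

- bounded below by a positive multiple of the identity, and
- bounded above outside every neighborhood of $\omega_0$.

These processes satisfy (C.2). They also satisfy $\mathbb E\|D_n(\omega)\|^2=O(1/n)$ for every $\omega\in[0,\pi]\setminus\{\omega_0\}$, by the first bound in (2) and $\int|K_n|^2=2\pi/n$. The log determinant of the density is integrable, so by [14] they are causal linear processes with independent Gaussian innovations and square summable coefficients.

Call a process *full* if no partial correlation between components of $(X_1,\dots,X_\tau)$ vanishes. This vector is then faithful to a complete DAG. Let $\varphi_n=\varphi_n(X_1,\dots,X_n)\in\{0,1\}$ be arbitrary measurable tests.

**Theorem 4.1.** *Suppose that $P(\varphi_n=1)\to1$ for every full process in $\mathcal L(\omega_0)$. Then there is a process in $\mathcal L(\omega_0)$ for which $X_1,\dots,X_\tau$ are independent $N(0,\Sigma)$ vectors and*
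$$P(\varphi_n=1\text{ for infinitely many }n)=1.$$

The proof needs a family of processes and two lemmas.

### 4.1 A Family of Processes

Put $s=e^{\mathrm i\omega_0}\in\{1,-1\}$ and $\Gamma=I_\tau\otimes\Sigma$. For $u\in\mathbb R^p$ let $w=(su,s^2u,\dots,s^\tau u)$.

**Lemma 4.1.** *There is a vector $u$ with $2\tau uu^\top\preceq\Sigma/2$ such that, for every $\theta\in(0,1]$, no partial correlation of $\Gamma-\theta ww^\top$ vanishes.*

*Proof.* For distinct components $a,b$ and a set $S$ of other components, put $r_a=w_a-\Gamma_{aS}\Gamma_{SS}^{-1}w_S$, and define $r_b$ likewise. Let $\Gamma_{ab\cdot S}$ be the partial covariance under $\Gamma$. By the Sherman–Morrison formula, for small $u$ the partial covariance under $\Gamma-\theta ww^\top$ is
$$\Gamma_{ab\cdot S}-\frac{\theta\,r_ar_b}{1-\theta\,w_S^\top\Gamma_{SS}^{-1}w_S}.$$
Each $r_a$ is a linear form in $u$. If $a$ is coordinate $i$ at some time, the coefficient of $u_i$ in $r_a$ is $\pm1$, because $\Gamma$ is block diagonal. Choose $u$ outside the finitely many hyperplanes $r_a=0$. The display is then nonzero whenever $\Gamma_{ab\cdot S}=0$. Scaling $u$ down handles the other cases and gives the matrix inequality. ∎

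Fix this $u$. Let $W$ be the centered Gaussian process with spectral density
$$\frac1{2\pi}\Big[\Sigma-uu^\top\Big(1+\sum_{|h|<\tau}s^he^{-\mathrm ihx}\Big)\Big]\succeq\frac{\Sigma}{4\pi}.$$
Let $v=(v_k)_{k\ge1}$ be positive numbers with $T(v)=\sum_kv_k\le1$. Let $\xi^k$ be a centered scalar Gaussian process with autocovariance
$$2^{-k}\mathbf 1\{h=0\}+v_k\mathbf 1\{|h|<\tau\}+v_ka_k^{|h|}\mathbf 1\{|h|\ge\tau\},\qquad 0<a_k<1.$$
For $\tau=1$ this is an AR(1) process plus white noise. In general, $2\pi$ times the spectral density is
$$2^{-k}+v_k\frac{1-a_k^2}{|e^{\mathrm ix}-a_k|^2}+v_k\sum_{|h|<\tau}(1-a_k^{|h|})e^{-\mathrm ihx},\tag{5}$$
which is positive when $a_k$ is close to $1$.

Let $Z_k,\eta_1^k,\dots,\eta_k^k$ be independent standard normal variables. As $a_k\uparrow1$, the covariance matrix of $(\xi_t^k)_{1\le t\le k}$ converges to the nonsingular covariance matrix of
$$\big(\sqrt{v_k}\,Z_k+2^{-k/2}\eta_t^k\big)_{1\le t\le k}.$$
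The laws therefore converge in total variation. Fix a rule $a_k=a(k,v_k)$ that makes (5) positive and this distance at most $2^{-k}$. Couple $\xi^k$ with $(Z_k,\eta^k)$ so that the two vectors agree with probability at least $1-2^{-k}$. Take these couplings independent of each other and of $W$, and define
$$X_t^v=W_t+s^tu\sum_{k\ge1}\xi_t^k.$$

The series converges because the variances are summable. The fraction in (5) is bounded outside each neighborhood of $0$, uniformly in $a_k$. Multiplication by $s^t$ shifts the spectrum by $\omega_0$. Hence $X^v\in\mathcal L(\omega_0)$. Adding autocovariances gives
$$\operatorname{Cov}(X_1^v,\dots,X_\tau^v)=\Gamma-(1-T(v))\,ww^\top.$$
Thus $X^v$ is full when $T(v)<1$. When $T(v)=1$, its first $\tau$ observations are independent $N(0,\Sigma)$ vectors.

For $1\le t\le n$, put
$$X_t^{(n)}=W_t+s^tu\Big(\sum_{k<n}\xi_t^k+\sum_{k\ge n}2^{-k/2}\eta_t^k\Big),\qquad B_n=\sum_{k\ge n}\sqrt{v_k}\,Z_k,\qquad V_n=\sum_{k\ge n}v_k.$$
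The sequence $(B_n)$ is a real Brownian motion sampled at the decreasing times $V_n$. The vector $X^{(n)}$ is independent of $B_n$, and its law depends only on $v_{<n}=(v_1,\dots,v_{n-1})$. The couplings give
$$P\big(X_t^v=X_t^{(n)}+s^tB_nu\ \text{ for }1\le t\le n\big)\ge1-2^{1-n}.\tag{6}$$

With $Z$ an independent standard normal variable, define
$$q_n(v_{<n};y)=P\Big(\varphi_n\big((X_t^{(n)}+s^t\sqrt y\,Zu)_{t\le n}\big)=1\Big).$$
By (6),
$$\big|P(\varphi_n(X^v)=1)-q_n(v_{<n};V_n)\big|\le2^{1-n}.\tag{7}$$

### 4.2 Choice of the Variances

A *history* is a finite sequence of positive numbers with sum less than $1$. Write
$$R_n=1-\sum_{k<n}v_k,\qquad d_n=\log(R_n/R_{n+1}).$$
Call an index $n$ *$\delta$-good* if $q_n(v_{<n};v_n)\ge1-\delta$. At such an index the test would reject with high probability if $B_n$ had variance $v_n$. The next lemma produces many good indices, although no uniformity is assumed of the test.

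**Lemma 4.2.** *Assume the hypothesis of Theorem 4.1, and let $\delta\in(0,1)$ and $L>0$. Every history extends to a history whose new $\delta$-good indices satisfy $\sum d_n\ge L$.*

*Proof.* Let $1-R$ be the sum of the given history. Put $\rho=Re^{-L-1}$ and $\Delta_j=\rho2^{-j-2}$. Start with $j=0$. As long as $R_n>\rho$, choose the next term as follows.

- If some $y\in[\Delta_j,R_n)$ has $q_n(v_{<n};y)\ge1-\delta$, set $v_n=y$. This index is $\delta$-good.
- Otherwise set $v_n=\Delta_j$ and increase $j$ by one. Call this step *forced*.

Suppose the procedure never stops. It then defines a sequence with $T(v)\le1-\rho$, so $X^v$ is full. Since $v_n\to0$, infinitely many steps are forced. At a forced step $\Delta_j\le V_n\le R_n-\rho$, and therefore $q_n(v_{<n};V_n)<1-\delta$. By (7), this contradicts $P(\varphi_n(X^v)=1)\to1$.

So the procedure stops, and the new indices have $\sum d_n\ge\log(R/\rho)=L+1$. A forced step has $d_n\le-\log(1-2^{-j-2})\le2^{-j-1}$. The forced steps thus contribute at most $1$ in total. ∎

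*Proof of Theorem 4.1.* Start from the empty history, and apply Lemma 4.2 successively with $\delta=1/m$ and $L=m$, for $m=2,3,\dots$. Let $J_m$ be the set of $(1/m)$-good indices added at stage $m$. Since $\sum d_n=\infty$, the resulting sequence has $T(v)=1$ and $V_n=R_n$. We show that $X^v$ is the required process.

Let $E_n$ be the event that $\varphi_n((X_t^{(n)}+s^tB_nu)_{t\le n})=1$. Let $g_y$ be the $N(0,y)$ density, and put
$$\ell_n=g_{v_n}(B_n)/g_{R_n}(B_n).$$
Then $\mathbb E\ell_n=1$. Since $X^{(n)}$ and $B_n$ are independent,
$$\mathbb E[\ell_n\mathbf 1_{E_n^c}]=1-q_n(v_{<n};v_n)\le1/m\qquad(n\in J_m).\tag{8}$$

For $n\le l$, the squared correlation of $B_n$ and $B_l$ is $R_l/R_n$. Put $t_n=-\log R_n$ and $\kappa(x)=(1-e^{-x})^{-1/2}-1$. Lemma A.1(iii) gives
$$\operatorname{Cov}(\ell_n,\ell_l)=\Big(1-\frac{R_{n+1}R_{l+1}}{R_n^2}\Big)^{-1/2}-1\le\kappa(t_{l+1}-t_n).$$
The function $\kappa$ is positive and decreasing, and $\int_0^\infty\kappa=2\log2<3/2$. Since $d_l=t_{l+1}-t_l$, it follows that
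$$\sum_{l\ge n}d_l\,\kappa(t_{l+1}-t_n)\le3/2.$$

Define $Q=\sum_{n\in J_m}d_n\ell_n$, which plays the role of a weighted local time at zero. Then
$$\Lambda:=\mathbb EQ=\sum_{n\in J_m}d_n\ge m,\qquad\operatorname{Var}Q\le3\Lambda.$$
Let $A_m$ be the event that no $E_n$ with $n\in J_m$ occurs. By (8), $\mathbb E[Q\mathbf 1_{A_m}]\le\Lambda/m$. Hence
$$P(A_m)\le\frac{\mathbb E[Q\mathbf 1_{A_m}]+\mathbb E|Q-\Lambda|}{\Lambda}\le\frac1m+\sqrt{\frac3m}\longrightarrow0.$$
If only finitely many $E_n$ occur, then $A_m$ occurs for all large $m$, and this has probability zero. By (6) and the Borel–Cantelli lemma, almost surely $\varphi_n(X^v)=\mathbf 1_{E_n}$ for all large $n$. This proves the theorem. ∎

**Corollary 4.1.** *Let $p=2$. Suppose that intervals computed from $X_1,\dots,X_n$ have both endpoints converging in probability to the correlation of $X_{11}$ and $X_{12}$, for every process in $\mathcal L(\omega_0)$. Then, for some process in this class, they miss that correlation infinitely often with probability one.*

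*Proof.* Apply Theorem 4.1 with $\tau=1$ and $\Sigma=I$, letting $\varphi_n$ indicate that the interval excludes zero. ∎

In particular, no consistent confidence sequence on this class has positive simultaneous coverage for every process. Anytime-valid inference under weak dependence assumptions is developed in [15].

### 4.3 Unknown Mean

**Theorem 4.2.** *Suppose that $P(\varphi_n=1)\to1$ for every process obtained by adding a constant vector to a full process in $\mathcal L(0)$. Then there is a process in $\mathcal L(0)$ for which $X_1,\dots,X_\tau$ are independent $N(0,\Sigma)$ vectors and $\limsup_nP(\varphi_n=1)=1$.*

*Proof.* Here $s=1$. Given a history with sum $1-R$, extend it to any infinite positive sequence $v$ with $T(v)=1-R/2$. By the hypothesis and dominated convergence,
$$P\big(\varphi_n(X^v+\sqrt{R/2}\,Zu)=1\big)\to1.$$
Since $V_n+R/2=R_n$, (6) gives $q_n(v_{<n};R_n)\to1$. At stage $m$, choose $n$ beyond the given history so large that $q_n(v_{<n};R_n)\ge1-1/m$ and $R_n\le2R/3$. Keep $v_{<n}$ as the new history.

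Repeating this produces a sequence with sum $1$, for which $V_n=R_n$. The conclusion follows from (7). ∎

*Proof of Theorem 2.1.* Existence is Theorem 3.1. For nonexistence, take $\tau=1$ and $\Sigma=I$, and let $\varphi_n$ indicate that $\hat G_n$ has an edge.

Suppose that $\omega_0\in\{0,\pi\}$ is missing from $F$. Then $\mathcal G_0(F)$ contains every full process in $\mathcal L(\omega_0)$. It also contains every process in $\mathcal L(\omega_0)$ with $X_1\sim N(0,I)$, whose graph is empty. By Theorem 4.1, a weakly consistent estimator reports a false edge infinitely often on one of the latter, almost surely. So no estimator is strongly consistent on $\mathcal G_0(F)$, or on the larger class $\mathcal G(F)$.

If $0\notin F$, then $\mathcal G(F)$ also contains the constant shifts of the full processes in $\mathcal L(0)$. Theorem 4.2 then excludes weak consistency. ∎

**Remark 4.1.** The empty graph plays no special role. In Theorem 4.1 one may take any $\Sigma$ that is faithful to a non-complete DAG, and let $\varphi_n$ indicate that $\hat G_n$ is complete.

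## 5 The Time-Aware PC Algorithm

Fix a window length $\tau\ge1$ and a stride $r\ge1$. The Time-Aware PC algorithm [3, 4] applies PC to the windows
$$\chi_t=(X_{1+(t-1)r},\dots,X_{\tau+(t-1)r}).$$
It then forms the *rolled graph*. This graph has an edge $i\to j$ when the CPDAG has an edge $(i,t_1)\to(j,t_2)$ with $t_1\le t_2$, where undirected edges count in both directions. We replace (C.1) by the following condition.

- **(C.1)\*** $(X_t)$ is a stationary Gaussian process, $\operatorname{Cov}(\chi_1)$ is nonsingular, and the law of $\chi_1$ is faithful to a DAG.

Sampling with stride $r$ moves every multiple of $\pi/r$ to $0$ or $\pi$. No rates are needed at these extra frequencies, provided the threshold is computed from the original series.

**Theorem 5.1.** *For every fixed $\tau$ and $r$, Theorem 2.1 holds with (C.1)\* in place of (C.1) and Time-Aware PC in place of PC. The target may be either the CPDAG of $\chi_1$ or its rolled graph.*

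*Proof.* Let $N=2^k$ be the largest power of two not exceeding the number of available windows. Compute the partial correlations from $\chi_1,\dots,\chi_N$ and the threshold from $X_1,\dots,X_N$.

Each coordinate of $(\chi_t)$ has as its spectral measure the image of some $\mu_i$ under $x\mapsto rx$. The preimage of $I_k(\omega)$ consists of $r$ arcs, none longer than $I_k(\omega)$. So the analogue of $\lambda_k$ for $(\chi_t)$ is at most $r\lambda_k$. Lemma 3.2, applied to $(\chi_t)$, bounds the covariance error by $O(\lambda_k^{1/4})$ almost surely. Lemmas 3.2 and 3.4, applied to $(X_t)$, control the threshold. Existence now follows as in Theorem 3.1.

For nonexistence, repeat the proof of Theorem 2.1 with the given $\tau$ and $\Sigma=I$. Both targets have edges for a full process, and both are empty when $\chi_1\sim N(0,I)$. ∎

## 6 The Non-Gaussian Regime

The mixing assumptions (A.1)–(A.3) of [3] concern only pairs of coordinates. We show that without joint Gaussianity these assumptions and faithfulness admit no consistent estimator. The argument is a diagonal construction of the kind used in [6–8].

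**Theorem 6.1.** *Let $p=3$. Consider the strictly stationary, strongly mixing processes whose marginal law is faithful to a DAG, and in which each pair of coordinates forms an i.i.d. centered Gaussian sequence. No estimator is weakly consistent on this class.*

*Proof.* Let $f$ be a centered Gaussian density faithful to $1\to2\to3$. Put $h(x)=c\,x_1x_2x_3\mathbf 1\{\|x\|_\infty\le1\}$, with $c>0$ so small that $|h|\le f/2$. For $|\theta|\le1$, let $P_\theta$ have density $f+\theta h$. All these laws have the same bivariate marginals.

For $\theta\ne0$, $P_\theta$ is faithful to a complete DAG, for three reasons.

- All pairs are dependent, as they are under $P_0$.
- Given $X_3=x_3$ with $|x_3|>1$, the law of $(X_1,X_2)$ is the same as under $P_0$, and is not a product. The same holds for $(X_2,X_3)$ given $X_1$.
- Given $X_2=x_2$ with $0<|x_2|<1$, the law of $(X_1,X_3)$ has the same marginals as under $P_0$ but differs from their product.

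Take numbers $\alpha_j\in(0,1/2]$ for $j\ge2$. Define a Markov chain on $\{1,2,\dots\}$ that moves from $j\ge2$ to $1$ with probability $\alpha_j$, moves from $1$ to $j$ with probability $2^{1-j}\alpha_j$, and otherwise stays put. Start it in its stationary law $(2^{-j})_{j\ge1}$. Given the chain, draw the observations independently, from $P_1$ in state $1$ and from $P_{-1}$ in all other states.

The resulting process has marginal law $P_0$, and each pair of coordinates is i.i.d. A stationary irreducible aperiodic chain on a countable set is strongly mixing [16], and the observations inherit this property. So the process belongs to the class.

Suppress the moves out of $\{1,\dots,k\}$ and condition the initial state on this set. This gives another member of the class. It depends only on $\alpha_2,\dots,\alpha_k$ and has marginal law $P_{1/(2^k-1)}$.

Given a weakly consistent estimator, choose recursively $n_k>n_{k-1}$ at which it returns the complete graph for the $k$-th truncated process with probability at least $1-1/k$. Then set $\alpha_{k+1}=1/(2n_k)$. The full and truncated processes can be coupled to agree up to time $n_k$, except with probability
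$$2^{-k}+n_k\sum_{j>k}2^{1-j}\alpha_j\le2^{1-k}.$$
Along $(n_k)$, the estimator therefore returns the complete graph for the full process with probability tending to one. The true graph is $1\to2\to3$, which contradicts consistency. ∎

**Remark 6.1.** These processes satisfy (A.1)–(A.4) of [3], with all pairwise mixing coefficients equal to zero. Under those assumptions alone, no deterministic or data-driven threshold makes PC with the Hilbert–Schmidt criterion consistent.

## 7 Conclusion

For faithful ergodic Gaussian series of fixed dimension, we have determined the sets of frequencies at which a prescribed rate makes the CPDAG consistently estimable. The mixing assumptions of [3] can be replaced by ergodicity and any known rate at $0$ and $\pi$. The conclusion then improves to almost sure consistency, for both PC and Time-Aware PC. No estimator can dispense with either frequency.

All statements are pointwise in the process, and the counterexamples depend on the estimator. The threshold (1) is designed for this generality, and we make no claim about its performance in finite samples.

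## A Facts about Gaussian Variables

The following facts are standard. Sharp forms of (ii) go back to Spitzer [17].

**Lemma A.1.**

(i) *Let $U$ be complex, with centered jointly Gaussian real and imaginary parts and $\mathbb E|U|^2=\sigma^2$. Then $\mathbb E|U|^4\le3\sigma^4$. If $\sigma>0$, then $P(|U|\le\varepsilon)\le2\varepsilon/\sigma$.*

(ii) *For planar Brownian motion started at zero with $\mathbb E|\beta_t|^2=t$, and $0<\rho<1$,*
$$P\Big(\inf_{1/2\le t\le1}|\beta_t|\le\rho\Big)\le\frac6{\log(1/\rho)}.$$

(iii) *Let $U,U'$ be jointly Gaussian standard normal variables with correlation $\varrho$. For $\alpha,\alpha'\in(0,1)$,*
$$\mathbb E\Big[\frac{g_\alpha(U)}{g_1(U)}\,\frac{g_{\alpha'}(U')}{g_1(U')}\Big]=\big(1-\varrho^2(1-\alpha)(1-\alpha')\big)^{-1/2}.$$

*Proof.* (i) The variable $|U|^2$ has the law of $aZ^2+a'Z'^2$, where $Z,Z'$ are independent standard normal variables, $a\ge a'\ge0$ and $a+a'=\sigma^2$. Expanding the square gives the first bound. The second follows from $P(|U|\le\varepsilon)\le P(|Z|\le\sqrt2\,\varepsilon/\sigma)$.

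(ii) We have $P(|\beta_t|\le x)=1-e^{-x^2/t}$. The expected time spent in the disc of radius $2\rho$ during $[1/2,2]$ is therefore at most $4\rho^2\log4\le6\rho^2$. Conditionally on visiting the disc of radius $\rho$ during $[1/2,1]$, the strong Markov property shows that this expected time is at least
$$\int_{\rho^2}^1(1-e^{-\rho^2/t})\,dt\ge\rho^2\log(1/\rho).$$
Dividing the two bounds gives the claim.

(iii) Put $c=1/\alpha-1$ and $c'=1/\alpha'-1$. The expectation equals
$$(\alpha\alpha')^{-1/2}\,\mathbb Ee^{-(cU^2+c'U'^2)/2}=(\alpha\alpha')^{-1/2}\big((1+c)(1+c')-\varrho^2cc'\big)^{-1/2},$$
which simplifies to the stated value. ∎
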